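\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hso}{H_{\mathrm{SO}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ld}{L^{\dagger}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{An Energy Proof of the Biharmonic Distance Formula for Noisy Second-Order Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Yi, Yang, Zhang, and Patterson: in a second-order consensus network driven by white noise, the steady-state variance of the difference between two vertex states is half their squared biharmonic distance. We show that this variance is the energy dissipated by one noise-free motion of the network, whose initial energy is half the squared distance by definition. The proof uses no diagonalization, no matrix equation, and no stability criterion. One energy identity gives both the convergence and the value of the limit. The formulas for the vertex variance and the total variance follow at once. Finally, we recover the closed-form distances in complete graphs, star graphs, cycles, and paths without trigonometric sums.
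\end{abstract}

\begin{IEEEkeywords}
Second-order consensus, network coherence, biharmonic distance, energy dissipation, white noise
\end{IEEEkeywords}

\section{Introduction}

Consensus protocols let the agents of a network agree on a common value by comparing their states with those of their neighbors. If every agent is exposed to noise, agreement is never exact. The quality of the network is then measured by the variance of the disagreement that remains in the long run~\cite{BaJoMiPa12}.

For first-order protocols, this variance is governed by resistance distance. For second-order protocols, which model vehicle formations, Yi, Yang, Zhang, and Patterson~\cite{YiYaZhPa17} (see also~\cite{Yi22}) showed that it is governed by the biharmonic distance $d_B$. The steady-state variance of the difference between vertices $j$ and $k$ is $\frac12 d_B^2(j,k)$, and there are companion formulas for one vertex and for the whole network. The proof in~\cite{YiYaZhPa17} passes to a basis of Laplacian eigenvectors, permutes the coordinates into $2\times2$ blocks, and solves a Lyapunov equation block by block. The distance appears only at the end, as a spectral sum.

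In this paper, we start from the distance. Let $L$ be the Laplacian matrix. Switch off the noise, give the network the state $\Ld(e_j-e_k)$, and release it from rest. It then moves as a mechanical system with unit stiffness, unit friction, and mass matrix $\Ld$, and its initial energy is $\frac12d_B^2(j,k)$. The energy that it loses to friction by time $t$ equals the variance that the noise builds up between $j$ and $k$ by time $t$. All of the energy is eventually lost, and the theorem follows.

\subsubsection*{Related work}
The variance formulas are known, and our contribution is the proof. Bamieh et al.~\cite{BaJoMiPa12} treated torus networks by Fourier analysis. Siami and Motee~\cite[Thm.~2]{SiMo14} gave a trace formula in $(\Ld)^2$ for an arbitrary output graph, which contains the pairwise formula when the output graph has one edge. Oral et al.~\cite{OrMaGa19} treated directed graphs through the Jordan form of $L$. The most economical earlier derivation that we know is that of Foight et al.~\cite[Thm.~3]{FoHuMe20}, who pass to spanning-tree coordinates and solve the Lyapunov equation in block form. We compare it with ours in Section~\ref{compare:sec}.

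The tools that we use are classical. Pairing a forced solution with a free solution run backward in time is Lagrange's adjoint method. Evaluating the integral of a square as the decrease of a quadratic function belongs to Lyapunov's second method~\cite{KaBe60}. That the variance of a noisy oscillator does not depend on its mass is familiar from the theory of Brownian motion~\cite{WaUh45}, and a related invariance of dissipated power appears in~\cite{ClSm12}. The point of this paper is that, once $\Ld$ is read as a mass, the biharmonic embedding supplies the right initial state and the energy identity also proves convergence. We have not seen the theorem proved in this way.

Sections~\ref{pre:sec} and~\ref{bih:sec} fix the model and the definitions. Section~\ref{second:sec} contains the proof, which consists of Lemma~\ref{energy:lem} and Theorem~\ref{main:thm}, and then reads off the three performance measures. Section~\ref{example:sec} treats four families of graphs, and Section~\ref{conclusion:sec} concludes.

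\section{Preliminaries}\label{pre:sec}

\subsection{Concepts and Notation}

Throughout, $\G$ is a connected undirected graph on the vertex set $\V=\{0,\dots,N-1\}$, with $N\ge2$. We write $e_j$ for the $j$th coordinate vector, $\one$ for the all-one vector, $\one^\perp$ for the space of vectors whose entries sum to zero, and $\|\cdot\|$ for the Euclidean norm.

The Laplacian $L$ is the symmetric matrix with $f^\top Lf=\sum(f_j-f_k)^2$, where the sum runs over the edges $\{j,k\}$. It annihilates $\one$ and, because $\G$ is connected, it is positive definite on $\one^\perp$. The pseudo-inverse $\Ld$ annihilates $\one$ and inverts $L$ on $\one^\perp$, so it too is symmetric and positive definite on $\one^\perp$. The proof uses nothing else about $L$, so positive edge weights are allowed.

We also restate the results in spectral form. For that purpose only, let $u_0=\one/\sqrt N,u_1,\dots,u_{N-1}$ be orthonormal eigenvectors of $L$, with eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$, and let $u_{ij}$ be the $j$th entry of $u_i$.

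\subsection{System Dynamics}

The vertex states $x_1(t)\in\mathbb{R}^N$ and their velocities $x_2(t)\in\mathbb{R}^N$ obey
\begin{equation}\label{system:eqn}
\dd x_1=x_2\,\dd t,\qquad \dd x_2=-L(x_1+x_2)\,\dd t+\dd W,
\end{equation}
where $W$ is a standard Brownian motion in $\mathbb{R}^N$. This is the system of~\cite{YiYaZhPa17}, with its white noise written as $\dd W/\dd t$. The initial state may be any fixed vector, or any random vector with finite second moments.

We need two elementary facts about white noise~\cite[Chs.~3--4]{Ok03}. Let $f:[0,t]\to\mathbb{R}^N$ be deterministic and continuously differentiable. First, the ordinary product rule $\dd(f^\top x_i)=\dot f^\top x_i\,\dd s+f^\top\dd x_i$ holds for $i=1,2$. Second,
\begin{equation}\label{iso:eqn}
\Ex\bigg[\Big(\int_0^t f(s)^\top\dd W(s)\Big)^2\bigg]=\int_0^t\|f(s)\|^2\,\dd s .
\end{equation}

\subsection{Performance Measures}

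We use the three measures of~\cite{YiYaZhPa17}. Let $\bar x_1=\frac1N\one^\top x_1$.

\begin{definition}
The \emph{pairwise}, \emph{vertex}, and \emph{total variances} are, respectively,
\begin{align*}
\Hso(j,k)&=\lim_{t\to\infty}\Ex\big[(x_{1j}(t)-x_{1k}(t))^2\big],\\
\Hso(j)&=\lim_{t\to\infty}\Ex\big[(x_{1j}(t)-\bar x_1(t))^2\big],\\
\Hso(\G)&=\lim_{t\to\infty}\sum_{j\in\V}\Ex\big[(x_{1j}(t)-\bar x_1(t))^2\big].
\end{align*}
\end{definition}

The existence of these limits is part of what we prove.

\section{Biharmonic Distance}\label{bih:sec}

The following distance is due to Lipman et al.~\cite{LiRuFu10}, and the embedding and the indices are those of~\cite{YiYaZhPa17}.

\begin{definition}
The \emph{biharmonic embedding} sends vertex $j$ to $v_j=\Ld e_j$. The \emph{biharmonic distance} is
\[
d_B(j,k)=\|v_j-v_k\|=\|\Ld(e_j-e_k)\|.
\]
The \emph{biharmonic vertex index} is $D_B^2(j)=\sum_{k}d_B^2(j,k)$, and the \emph{biharmonic Kirchhoff index} is $D_B^2(\G)=\sum_{j<k}d_B^2(j,k)$.
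\end{definition}

Since $\sum_kv_k=\Ld\one=0$, the cross terms cancel when we sum $\|v_j-v_k\|^2$ over $k$. Therefore,
\begin{align}
D_B^2(j)&=N\|v_j\|^2+\sum_k\|v_k\|^2,\label{dj:eqn}\\
D_B^2(\G)&=\frac12\sum_jD_B^2(j)=N\sum_k\|v_k\|^2.\label{dg:eqn}
\end{align}

\section{Variance as Dissipated Energy in Second-Order Consensus Dynamics}\label{second:sec}

A \emph{free motion} is a solution $p:[0,\infty)\to\one^\perp$ of the noise-free dynamics
\begin{equation}\label{free:eqn}
\ddot p+L\dot p+Lp=0,\quad\text{that is,}\quad \Ld\ddot p+\dot p+p=0 .
\end{equation}
This is a linear differential equation on $\one^\perp$, so it has a smooth solution for any $p(0),\dot p(0)\in\one^\perp$. The second form describes a damped spring with mass $\Ld$, whose \emph{energy} is
\[
E_p=\tfrac12\|p\|^2+\tfrac12\,\dot p^\top\Ld\dot p\ \ge 0 .
\]

\begin{lemma}\label{energy:lem}
Every free motion $p$ satisfies $p(t)\to0$ and $\dot p(t)\to0$ as $t\to\infty$, and $\int_0^\infty\|\dot p\|^2\,\dd t=E_p(0)$.
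\end{lemma}

\begin{IEEEproof}
By~(\ref{free:eqn}),
\begin{equation}\label{energy:eqn}
\dot E_p=\dot p^\top(p+\Ld\ddot p)=-\|\dot p\|^2 .
\end{equation}
Since $E_p\ge0$, the velocity of every free motion is square integrable. But $p$ is itself such a velocity: $q=-p-\Ld\dot p$ has $\dot q=p$ by~(\ref{free:eqn}), and $\Ld\ddot q+\dot q+q=\Ld\dot p+p+q=0$. Thus $p$ and $\dot p$ are both square integrable, so $E_p$ is integrable. Being nonincreasing, $E_p$ tends to $0$. Hence $p,\dot p\to0$, because $\Ld$ is positive definite on $\one^\perp$, and integrating~(\ref{energy:eqn}) gives the last claim.
\end{IEEEproof}

\begin{theorem}\label{main:thm}
Under the dynamics~(\ref{system:eqn}), every $c\in\one^\perp$ satisfies
\[
\lim_{t\to\infty}\Ex\big[(c^\top x_1(t))^2\big]=\tfrac12\|\Ld c\|^2 .
\]
\end{theorem}

\begin{IEEEproof}
Let $p$ be the free motion with $p(0)=\Ld c$ and $\dot p(0)=0$. Fix $t$, and evaluate $p$ and its derivatives at $t-s$ and $x_1,x_2,W$ at $s$. By the product rule in $s$ and~(\ref{system:eqn}),
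\begin{align*}
\dd(p^\top Lx_1)&=(-\dot p^\top Lx_1+p^\top Lx_2)\,\dd s,\\
\dd(-\dot p^\top x_2)&=(\ddot p^\top x_2+\dot p^\top Lx_1+\dot p^\top Lx_2)\,\dd s-\dot p^\top\dd W .
\end{align*}
When we add the two lines, the $\dd s$ terms sum to $(\ddot p+L\dot p+Lp)^\top x_2=0$. Integrating over $0\le s\le t$ and using $Lp(0)=c$ and $\dot p(0)=0$ gives
\begin{align}
c^\top x_1(t)={}&p(t)^\top Lx_1(0)-\dot p(t)^\top x_2(0)\nonumber\\
&-\int_0^t\dot p(t-s)^\top\dd W(s).\label{rep:eqn}
\end{align}
By Lemma~\ref{energy:lem}, the first two terms on the right tend to $0$ in mean square. By~(\ref{iso:eqn}), the last term has mean square $\int_0^t\|\dot p\|^2\,\dd s$, which tends to $E_p(0)=\frac12\|\Ld c\|^2$.
\end{IEEEproof}

This completes the analysis of the dynamics. The six variance theorems of~\cite[Thms.~IV.1--IV.6]{YiYaZhPa17} now follow by choosing $c$. In each case, the spectral form comes from the expansion $\|\Ld c\|^2=\sum_{i=1}^{N-1}(u_i^\top c)^2/\lambda_i^2$.

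\subsection{Pairwise Variance}

\begin{theorem}\label{pair:thm}
For all $j,k\in\V$,
\[
\Hso(j,k)=\frac12d_B^2(j,k)=\sum_{i=1}^{N-1}\frac{(u_{ij}-u_{ik})^2}{2\lambda_i^2}.
\]
\end{theorem}

\begin{IEEEproof}
Take $c=e_j-e_k$ in Theorem~\ref{main:thm}.
\end{IEEEproof}

\subsection{Vertex Variance}

\begin{theorem}\label{vertex:thm}
For all $j\in\V$,
\[
\Hso(j)=\frac1{2N}\Big(D_B^2(j)-\frac1ND_B^2(\G)\Big)=\sum_{i=1}^{N-1}\frac{u_{ij}^2}{2\lambda_i^2}.
\]
\end{theorem}

\begin{IEEEproof}
Take $c=e_j-\frac1N\one$. Then $\Ld c=v_j$, so $\Hso(j)=\frac12\|v_j\|^2$. Now apply~(\ref{dj:eqn}) and~(\ref{dg:eqn}).
\end{IEEEproof}

\subsection{Total Variance}

\begin{theorem}\label{total:thm}
The total variance is\footnote{The sum in~\cite[Thm.~IV.5]{YiYaZhPa17} is printed as starting from $i=0$. The zero eigenvalue must be left out.}
\[
\Hso(\G)=\frac1{2N}D_B^2(\G)=\sum_{i=1}^{N-1}\frac1{2\lambda_i^2}.
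\]
\end{theorem}

\begin{IEEEproof}
Sum $\Hso(j)=\frac12\|v_j\|^2$ over $j$, and use~(\ref{dg:eqn}) and $\|u_i\|=1$.
\end{IEEEproof}

\subsection{Comparison with the Lyapunov Equation Method}\label{compare:sec}

A complete proof by the Lyapunov equation, even in the block form of~\cite{FoHuMe20}, has four parts:
\begin{enumerate}
\item a change of coordinates that removes the two consensus modes;
\item a proof that the reduced state matrix is Hurwitz;
\item the theorem that the covariance of a stable system converges to the unique solution of its Lyapunov equation;
\item the solution of that equation.
\end{enumerate}
The last part is short, but it says nothing about the limit without the other three.

In the proof above, part 1 is unnecessary, because only the test motion $p$ is confined to $\one^\perp$. Parts 2 and 4 both come from the single line~(\ref{energy:eqn}). The theorem in part 3 is replaced by one use of the product rule and~(\ref{iso:eqn}), which are also the first steps in proving that theorem.

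The two methods are related. The solution in part 4 corresponds to the matrix $\frac12\operatorname{diag}((\Ld)^2,\Ld)$, and $E_p$ is its quadratic form evaluated at $(Lp,-\dot p)$. Here that form does not have to be solved for or guessed, since it is the ordinary energy of~(\ref{free:eqn}).

The proof also gives the variance at finite times. If the network starts in consensus, so that $x_1(0)$ and $x_2(0)$ are multiples of $\one$, then the first two terms on the right of~(\ref{rep:eqn}) vanish, and
\[
\Ex\big[(c^\top x_1(t))^2\big]=E_p(0)-E_p(t)\qquad\text{for all }t\ge0 .
\]

\section{Analytical Examples}\label{example:sec}

The initial state $\Ld(e_j-e_k)$ is the mean-zero electrical potential of a unit current from $j$ to $k$; see~\cite[Lem.~2.1]{BlLiWoNa24}. Any $f$ with $Lf=\pm(e_j-e_k)$ equals this potential up to sign and an additive constant. Hence
\begin{equation}\label{pot:eqn}
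2\Hso(j,k)=d_B^2(j,k)=\sum_mf_m^2-\frac1N\Big(\sum_mf_m\Big)^2 .
\end{equation}
We use~(\ref{pot:eqn}) to recover the distances in~\cite[Sec.~VI]{YiYaZhPa17}, where the cycle and the path take three appendices of trigonometric sums. All graphs in this section are unweighted, and $j\ne k$.

\subsection{Complete Graph}

Taking $f=(e_j-e_k)/N$ gives $d_B^2(j,k)=2/N^2$.

\subsection{Star Graph}

Let $0$ be the hub, so that $Le_j=e_j-e_0$ for each leaf $j$. Taking $f=e_j$ gives $d_B^2(0,j)=1-1/N$. For two leaves, $f=e_j-e_k$ gives $d_B^2(j,k)=2$.

\subsection{Cycle}

\begin{proposition}
In the cycle with vertices $0,\dots,N-1$ in order, let $l=j-k>0$ and $R=l(N-l)/N$. Then
\[
d_B^2(j,k)=\frac{NR^2}{12}+\frac R6 .
\]
\end{proposition}

\begin{IEEEproof}
Let $f$ rise linearly along both arcs from $0$ at $k$ to $R$ at $j$. Since $R/l+R/(N-l)=1$, we have $Lf=e_j-e_k$. Count each endpoint with weight $\frac12$ in each arc. An arc with $n$ edges then contributes $Rn/2$ to $\sum f_m$ and $R^2(\frac n3+\frac1{6n})$ to $\sum f_m^2$. Adding $n=l$ and $n=N-l$ gives $\sum f_m=RN/2$ and $\sum f_m^2=NR^2/3+R/6$. Now apply~(\ref{pot:eqn}).
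\end{IEEEproof}

\subsection{Path}

\begin{proposition}
In the path with vertices $0,\dots,N-1$ in order, let $l=j-k>0$. Then
\[
d_B^2(j,k)=kl^2+\frac{l(l+1)(2l+1)}6-\frac{l^2(j+k+1)^2}{4N}.
\]
\end{proposition}

\begin{IEEEproof}
Let $f_m=l$ for $m<k$, $f_m=j-m$ for $k\le m\le j$, and $f_m=0$ for $m>j$. Then $Lf=e_k-e_j$. We have $\sum f_m^2=kl^2+\sum_{n=1}^ln^2$ and $\sum f_m=kl+\sum_{n=1}^ln=l(j+k+1)/2$. Now apply~(\ref{pot:eqn}).
\end{IEEEproof}

Expanding these two expressions gives the polynomials in~\cite[Props.~VI.5 and~VI.7]{YiYaZhPa17}.

\section{Conclusion}\label{conclusion:sec}

We have derived the pairwise, vertex, and total variances of a noisy second-order consensus network from one energy identity, for every connected undirected graph and every initial state. The argument also explains why biharmonic distance appears: the variance is the energy stored in a motion released from rest at $v_j-v_k$, and that energy is $\frac12\|v_j-v_k\|^2$.

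\end{document}
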